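# OPTIMAL RATES FOR REGRESSION WITH MULTIPLE PREDICTORS WHEN EVERY DERIVATIVE OF A GIVEN ORDER IS CONSTRAINED

Claude

*Autonomous unpublished manuscript*

*Abstract:* Several shape constraints can be imposed at once on a multivariate regression estimate, but little is known about the accuracy that a combination of constraints makes possible. We find the minimax rate, up to a logarithmic factor, for a bounded function on a cube when every partial derivative of some order $m$ obeys a one-sided bound, a two-sided bound, or an equality. The number $r$ of predictors is fixed, the inequalities are strictly feasible, the errors are Gaussian, and the design density is known and bounded away from zero and infinity. The rate depends on the directions of the inequalities through a linear program, which for second-order sign constraints gives a fractional matching number. We also find the best rate for linear smoothers, and both rates for derivatives of order below $m$ in a boundary-weighted norm. For example, with $r\ge5$, neither diminishing returns nor complementarity of the inputs permits a squared error of smaller order than $n^{-3/(r+2)}$. Together they yield $n^{-4/(r+4)}$, and a linear smoother attains it.

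*Key words and phrases:* Compensated compactness, linear smoothers, minimax rate, nonparametric regression, shape restrictions, supermodularity.

## 1. Introduction

Subject-matter theory often gives the signs of the derivatives of a regression function and says nothing about their size. A production function, for example, may be known to have diminishing returns in each input, with each pair of inputs known to be complements or substitutes (Topkis (1998)). Methods for imposing such information are well developed. Hall and Huang (2001) reweighted a kernel estimator to make it monotone, Mammen et al. (2001) treated constrained smoothing as a projection, and Du, Parmeter, and Racine (2013) extended reweighting to many predictors and many simultaneous derivative constraints. The last of these papers compares the constrained and unconstrained estimators at a smooth function for which the constraints bind at most on a hyperplane. It does not address how much information the constraints themselves carry.

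That question has been answered for particular shapes. With $r\ge2$ predictors, the optimal squared error under monotonicity is $n^{-1/r}$ up to logarithms (Gao and Wellner (2007), Han et al. (2019)). For bounded concave functions on a cube it is $n^{-4/(r+4)}$ (Guntuboyina and Sen (2013), Han and Wellner (2016)). Hütter et al. (2020) treated supermodularity with two predictors, while Fang, Guntuboyina, and Sen (2021) and Ki and Guntuboyina (2025) studied classes in which many mixed derivatives share a sign. To our knowledge, no published result describes how the rate changes when the signs of the mixed derivatives are chosen freely.

In this paper we give such a description for systems that constrain every derivative of some order $m$. Suppose for now that there are no equalities and that some pure derivative of order $m$ is bounded on one side only. Under the boundedness, feasibility, and sampling assumptions of Section 3, the minimax squared error for derivatives of order $\nu<m$ is $n^{-\alpha}$ up to logarithms, where

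$$\alpha=\min\left\{\frac{2(m-\nu)}{2m+r},\ \frac{2(m-\nu)-1}{2m-2+r-\tau}\right\}.\tag{1.1}$$

The first term is the exponent of Stone (1982) for functions with $m$ bounded derivatives. The second is the cost of kinks. The number $\tau$, computed from the signs alone, counts the dimensions that the constraints remove from a kink, and it can be fractional.

To see why signs matter, consider a function that bends sharply across a hyperplane with normal $\boldsymbol\xi$. Its derivatives $g^{(\mathbf s)}$ of order $m$ are there nearly proportional to $\boldsymbol\xi^{\mathbf s}$. If the prescribed signs are not of this product form, some coordinates of $\boldsymbol\xi$ must be small. We show that this restriction on a single kink determines the rate for the whole class. Conflicting signs make the two terms of a Jacobian determinant add rather than cancel, and integration by parts then bounds each term.

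The Jacobian identity comes from compensated compactness (Tartar (1979)). Its use with positivity to gain integrability goes back to Müller (1990); see Guerra, Raiţă, and Schrecker (2024) for fields with values in a cone. The two-term form of (1.1), without $\tau$, is familiar from bounded variation classes (del Álamo, Li, and Munk (2021)). Our contribution is the index $\tau$ and the proof that it gives the exact exponent.

Section 2 defines the index and the estimators. Section 3 states the results, Section 4 applies them to complements and substitutes, and Section 5 discusses what remains open. All proofs are in the Supplementary Material that follows.

## 2. The Constraints and a Constrained Estimator

### 2.1. Constraints and their conflicts

We observe $Y_i=g(\mathbf X_i)+\varepsilon_i$, $i=1,\ldots,n$, with $\mathbf X_i\in\mathcal J=[0,1]^r$. For a vector $\mathbf s$ of nonnegative integers, $g^{(\mathbf s)}$ is the corresponding partial derivative, $|\mathbf s|=\sum_js_j$ is its order, and $\mathbf x^{\mathbf s}=\prod_jx_j^{s_j}$. The unit vectors are $\mathbf e_j$. Fix $m\ge1$, and let $\mathcal G$ be the class of functions satisfying

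$$l_{\mathbf s}(\mathbf x)\le g^{(\mathbf s)}(\mathbf x)\le u_{\mathbf s}(\mathbf x),\qquad|\mathbf s|\le m.\tag{2.1}$$

Each bound is either continuous on $\mathcal J$ or identically infinite. Derivatives are taken in the sense of distributions on the interior of $\mathcal J$, so kinks and jumps are allowed whenever the constraints allow them.

Call $\mathbf s$ *constrained* if at least one of its bounds is finite, and an *equality* if $l_{\mathbf s}\equiv u_{\mathbf s}$. A constrained $\mathbf s$ of order $m$ has *sign* $\zeta_{\mathbf s}=+1$ if only $l_{\mathbf s}$ is finite, $-1$ if only $u_{\mathbf s}$ is finite, and $0$ if both are. A set $U\subset\{1,\ldots,r\}$ is *admissible* if no equality is supported in $U$.

Take an admissible $U$ and $i\in U$ with $\zeta_{m\mathbf e_i}\ne0$. We *normalize at $i$* in two steps.

1. Replace $g$ by $-g$ if $\zeta_{m\mathbf e_i}=-1$. This reverses every sign.
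2. Replace $x_j$ by $1-x_j$ for each $j\ne i$ such that $(m-1)\mathbf e_i+\mathbf e_j$ now has sign $-1$. This reverses the signs of those $\mathbf s$ with $s_j$ odd.

A vector $\mathbf s$ of order $m$, supported in $U$, is a *conflict at $i$* if its sign after normalization is not $+1$. Put

$$\tau_i(U)=\min\Big\{\sum_{j\in U}\eta_j:\ \boldsymbol\eta\in[0,\infty)^U,\ \eta_i=0,\ \mathbf s\cdot\boldsymbol\eta\ge1\text{ for every conflict }\mathbf s\text{ at }i\Big\}.\tag{2.2}$$

Taking $\eta_j=1$ for all $j\ne i$ is feasible, and a minimizer has every $\eta_j\le1$. If $\zeta_{m\mathbf e_i}=0$, put $\tau_i(U)=\infty$. The *conflict number* of $U$ is $\tau(U)=\min_{i\in U}\tau_i(U)$.

### 2.2. The estimator

We threshold a tensor-product wavelet expansion, as in Neumann (2000), with level-dependent thresholds in the manner of Delyon and Juditsky (1996). The boundary is handled by a dyadic decomposition, as in Guntuboyina and Sen (2013). A known feasible function $g_0$ (Assumption A2) is subtracted from the responses at the start and added back at the end.

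Take a Daubechies scaling function and wavelet of class $C^m$, each supported in an interval of integer length $L$, where the wavelet has at least $m$ vanishing moments. Write $\Omega_a=[-a,1+a]^r$. For $U\subset\{1,\ldots,r\}$ and levels $k_j\ge0$, $j\in U$, a *block* consists of the orthonormal tensor products $\Psi$ whose supports meet $\Omega_1$ and that have a wavelet of level $k_j$ in each coordinate $j\in U$ and a level-zero scaling function in the others. Set

$$M=2^{\sum_jk_j},\qquad k=\max_jk_j,$$

with $M=1$ and $k=0$ if $U$ is empty. The size of the block is of order $M$.

Cut each interval $[2^{-a-1},2^{-a}]$, $a\ge1$, and its reflection about $1/2$, into $2L+4$ equal parts. Products of the parts are boxes $W$ that tile the open cube. Let $T_W$ be the coordinate-wise increasing affine map from $[0,1]^r$ onto $W$. Choose a smooth partition of unity $\{\chi_W\}$ of bounded overlap such that the functions $\chi_W\circ T_W$ are supported in $\Omega_1$ and have uniformly bounded derivatives up to order $m$. For a box and a block, put

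$$N=n\operatorname{vol}(W),\qquad B=N4^{-mk}.$$

With $f$ the design density, an unbiased estimate of $c_\Psi=\int(g\circ T_W)\Psi$ is

$$\tilde c_\Psi=\frac1N\sum_{i=1}^n\frac{Y_i\Psi(T_W^{-1}\mathbf X_i)}{f(\mathbf X_i)}.$$

If $U$ is admissible and $M\le N$, let

$$\hat c_\Psi=\operatorname{sgn}(\tilde c_\Psi)\big(|\tilde c_\Psi|-\lambda N^{-1/2}\big)_+,\qquad\lambda=\lambda_0\log(e+M/B),\tag{2.3}$$

where $\lambda_0\ge1$ is a sufficiently large constant. Otherwise let $\hat c_\Psi=0$. The estimator is the finite sum

$$\hat g=\sum_W\chi_W\sum_\Psi\hat c_\Psi\,\Psi\circ T_W^{-1}.\tag{2.4}$$

The thresholds use neither the signs nor $\tau$.

There is also a linear version, which does use the signs. In a block with $U$ admissible and nonempty, pick $i\in U$ with $k_i=k$, and put

$$y_j=k-k_j,\qquad z=\min\big(\{k\}\cup\{\mathbf s\cdot\mathbf y:\ \mathbf s\text{ is a conflict at }i\}\big).\tag{2.5}$$

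Take $z=0$ if $\zeta_{m\mathbf e_i}=0$ or $U$ is empty. The smoother $\hat g_L$ is (2.4) with $\hat c_\Psi=\tilde c_\Psi$ when $U$ is admissible and $M\le B2^z$, and $\hat c_\Psi=0$ otherwise.

Either estimate can be made to obey (2.1) by projecting it onto $\mathcal G$ in the norm (3.1) below. As $\mathcal G$ is closed and convex, this cannot increase the loss.

## 3. Theoretical Properties

Fix an integer $\nu$ with $0\le\nu<m$. With $w_j(\mathbf x)=\min(x_j,1-x_j)$, the loss is

$$\|\hat g-g\|_\nu^2=\sum_{|\mathbf s|\le\nu}\int_{\mathcal J}\mathbf w^{2\mathbf s}\big(\hat g^{(\mathbf s)}-g^{(\mathbf s)}\big)^2.\tag{3.1}$$

For $\nu=0$ this is integrated squared error. For $\nu\ge1$ some weight is needed, since the derivative of a bounded concave function need not be square integrable. The minimax risk is

$$R_n=\inf_{\check g}\sup_{g\in\mathcal G}E\|\check g-g\|_\nu^2.$$

Constants $c,C>0$ may depend on the model, but not on $n$ or $g$.

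**Assumption A1.** *The $\mathbf X_i$ are independent with a known density $f$ that is bounded away from zero and infinity on $\mathcal J$. The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the $\mathbf X_i$.*

**Assumption A2.**

(i) *Both bounds on $g$ itself are finite.*

(ii) *All equalities have order $m$, and some nonempty set is admissible. Some $g_0\in C^m(\mathcal J)$ satisfies the equalities and satisfies every other constraint strictly on $\mathcal J$.*

(iii) *Every $\mathbf s$ of order $m$ is constrained.*

Part (iii) is the substantive condition. Inequalities of lower order, such as monotonicity when $m=2$, are allowed and do not affect the exponent.

For a nonempty admissible $U$ with $p$ elements, define

$$\alpha_0(U)=\frac{2(m-\nu)}{2m+p},\quad\alpha_1(U)=\frac{2(m-\nu)-1}{2m-2+p-\tau(U)},\quad\alpha_2(U)=\frac{2(m-\nu)-1}{2m-1+p-\tau(U)},$$

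with $\alpha_1(U)=\alpha_2(U)=\infty$ when $\tau(U)=\infty$. Minima over $U$ run over the nonempty admissible sets.

### 3.1. The minimax rate

The proof of the first theorem is in Sections S1 to S4.

**Theorem 1.** *Suppose Assumptions* A1 *and* A2 *hold, and let $\alpha=\min_U\min\{\alpha_0(U),\alpha_1(U)\}$. Then, for $n\ge2$,*

$$c\,n^{-\alpha}\le R_n\le\sup_{g\in\mathcal G}E\|\hat g-g\|_\nu^2\le C\,n^{-\alpha}(\log n)^{r+2}.$$

*If $\alpha<\min_U\alpha_1(U)$, the logarithmic factor can be omitted.*

Without equalities the minimum is attained at the full set, because a feasible point of (2.2) for $U$ extends to the full set on taking $\eta_j=1$ outside $U$. This gives (1.1), with $\tau=\tau(\{1,\ldots,r\})$.

Several known exponents are special cases.

- If all bounds of order $m$ are two-sided, then $\tau=\infty$. We obtain the exponent of Stone (1982) and, with equalities on mixed derivatives, those of additive and interaction models (Stone (1994)).
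- If $m=1$ and $g$ is monotone in $q\ge1$ predictors and Lipschitz in the rest, then $\tau=r-q$ and $\alpha=\min\{2/(r+2),1/q\}$. The case $q=r$ is isotonic regression.

### 3.2. Linear smoothers

Kernel, local polynomial, and spline estimators with fixed tuning parameters have the form $A_0(\mathbf x)+\sum_iA_i(\mathbf x)Y_i$, where the $A_i$ may depend on the design but not on the responses. Let $R_n^L$ be the minimax risk among all estimators of this form. The next result is also proved in Sections S1 to S4.

**Theorem 2.** *Suppose Assumptions* A1 *and* A2 *hold, and let $\alpha_L=\min_U\min\{\alpha_0(U),\alpha_2(U)\}$. Then, for $n\ge2$,*

$$c\,n^{-\alpha_L}\le R_n^L\le\sup_{g\in\mathcal G}E\|\hat g_L-g\|_\nu^2\le C\,n^{-\alpha_L}(\log n)^r.$$

*If $\alpha_L<\min_U\alpha_2(U)$, the logarithmic factor can be omitted.*

Without equalities, the two theorems give three regimes. Put $\tau_*=(r+2\nu)/\{2(m-\nu)\}$.

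(i) If $\tau\ge\tau_*$, the constraints give the same exponent as $m$ bounded derivatives, and a linear smoother attains it.

(ii) If $\tau_*-1\le\tau<\tau_*$, that exponent is attainable, but not by any linear smoother.

(iii) If $\tau<\tau_*-1$, no estimator attains it, and linear smoothers lose a further power of $n$.

Linear smoothers are usually suboptimal over classes containing kinks of unknown location (Donoho and Johnstone (1998)). Regime (i) shows that enough conflict among the signs removes this handicap, although the class may still contain such kinks.

### 3.3. Constraints on cross derivatives only

Theories of complementarity often leave the pure second derivatives unrestricted, so that A2(iii) fails. The formula persists in this case if the slopes are bounded. The proof is in Section S5.

**Theorem 3.** *Let $m=2$, $r\ge2$, and $\nu=0$, and suppose Assumptions* A1 *and* A2(i)–(ii) *hold. Suppose each first derivative has two finite bounds, each cross derivative of order two has exactly one, and the pure second derivatives have none. Let $\tau$ be the smaller of the two conflict numbers obtained by giving all pure second derivatives the sign $+1$, or all the sign $-1$. Then, for $n\ge2$,*

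$$c\,n^{-\alpha}\le R_n\le C\,n^{-\alpha}(\log n)^{r+2},\qquad\alpha=\min\Big\{\frac4{r+4},\frac3{r+2-\tau}\Big\}.$$

Bounded Lipschitz supermodular functions have $\tau=0$. Their exponent is $4/(r+4)$ for $r\le4$ and $3/(r+2)$ for $r\ge4$. The value $2/3$ at $r=2$ agrees with the exponent of Hütter et al. (2020) for Monge matrices.

## 4. Two Illustrations

In this section $m=2$, and $g$ takes values in $[0,1]$ and is nondecreasing and concave in each input separately. Each pair of inputs is declared to be complements ($\partial_j\partial_{j'}g\ge0$) or substitutes ($\partial_j\partial_{j'}g\le0$). Assumption A2 holds for every such pattern, with $g_0$ an increasing affine function plus a small quadratic.

A pair $\{j,j'\}$ is a conflict at $i$ exactly when the triangle $\{i,j,j'\}$ contains an odd number of complementary pairs. These are the unbalanced triangles of a signed graph (Harary (1953)). By linear programming duality, $\tau_i$ is the fractional matching number of the graph of conflicts at $i$. Taking $\eta_j=1/2$ for $j\ne i$ shows that $\tau\le(r-1)/2$.

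### 4.1. The production function

Table 1 gives three patterns. In its second row the conflict graph at an input outside the group is a clique on $q$ vertices. At an input inside the group it contains such a clique, so $\tau=q/2$.

Table 1. Exponents for estimating $g$ under diminishing returns.

| Pattern | $\tau$ | Minimax | Linear smoothers |
|---|---|---|---|
| All substitutes | $0$ | $\min\{\frac4{r+4},\frac3{r+2}\}$ | $\frac3{r+3}$ |
| $q$ mutual complements, other pairs substitutes, $2\le q<r$ | $\frac q2$ | $\min\{\frac4{r+4},\frac3{r+2-q/2}\}$ | $\min\{\frac4{r+4},\frac3{r+3-q/2}\}$ |
| All complements, $r\ge3$ | $\frac{r-1}2$ | $\frac4{r+4}$ | $\frac4{r+4}$ |

In the last row there is no logarithmic factor, and both risks are of exact order $n^{-4/(r+4)}$. This class contains the Leontief function $\min_jx_j$, as well as functions that are not concave.

For $r\ge5$ the two restrictions in that row achieve together what neither achieves alone. The class with diminishing returns only, which is the first example of Du, Parmeter, and Racine (2013), contains the first row. The class with complementarity only contains the model with all second derivatives nonnegative, for which $\tau=0$ as well. Each therefore has risk at least $c\,n^{-3/(r+2)}$.

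Most patterns behave like the last row. If the cross signs are assigned by fair coin tosses, each conflict graph is a uniform random graph on $r-1$ vertices. If $\tau_i\le r/4$, a maximal matching leaves an independent set of at least $r/2-1$ vertices. By a union bound, the probability that this happens for some $i$ tends to zero as $r\to\infty$.

### 4.2. Marginal products

Applied interest often centers on the first derivatives. With $\nu=1$, the bound $\tau\le(r-1)/2$ makes the second term of (1.1) the smaller one for every pattern. Hence

$$\alpha=\frac1{r+2-\tau},\qquad\alpha_L=\frac1{r+3-\tau}.$$

Every change in $\tau$ now changes the rate. With three inputs the minimax exponent is $1/5$ for substitutes and $1/4$ for complements. With five inputs it is $1/7$ and $1/5$, respectively. No linear smoother is rate optimal for the marginal products under any of these patterns.

## 5. Discussion

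When every derivative of one order is constrained, the directions of the inequalities affect the minimax and linear exponents only through the conflict numbers. Two models with the same number of constraints, on the same derivatives, can differ in accuracy by a power of $n$.

Several matters remain open. We have not found the exact logarithmic factor when kinks determine the rate. Apart from Theorem 3, we do not treat systems that leave some derivatives of order $m$ free. Nor do we treat constraints on linear combinations of derivatives, such as constant returns to scale. Our estimators use the design density, and we make no claim that reweighted kernel estimators attain these rates.

## Supplementary Material

We subtract $g_0$ throughout. Each equality then reads $g^{(\mathbf s)}=0$, and all other bounds satisfy $l_{\mathbf s}\le-\kappa$ and $u_{\mathbf s}\ge\kappa$ for some $\kappa>0$.

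### S1. Consequences of the constraints

For $g\in\mathcal G$ and a box $W$, the function $G=g\circ T_W$ is defined on the interior of $\Omega_{2L+4}$. The sides of $W$ are at most one. Hence there is a $C_0$, independent of $g$ and $W$, such that for constrained $\mathbf s$ of order $m$,

$$|G|\le C_0,\qquad\zeta_{\mathbf s}G^{(\mathbf s)}\ge-C_0\ \text{ if }\zeta_{\mathbf s}\ne0,\qquad|G^{(\mathbf s)}|\le C_0\ \text{ if }\zeta_{\mathbf s}=0.\tag{S.1}$$

Mollification preserves (S.1) and the equalities, and the coefficients $c_\Psi$ converge as its radius tends to zero. When bounding them we may thus take $G$ smooth on $\Omega_{2L+3}$. Put

$$\mu_{\mathbf s}=\zeta_{\mathbf s}G^{(\mathbf s)}+2C_0,\qquad\text{so that}\quad\mu_{\mathbf s}\ge|G^{(\mathbf s)}|.$$

**Lemma S1.** *Let $G$ be smooth and satisfy* (S.1) *on $\Omega_{L+3}$.*

(i) *For each constrained $\mathbf s$ of order $m$, $\int_{\Omega_{L+2}}\mu_{\mathbf s}\le C$.*

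(ii) *If $m\mathbf e_i$ is constrained, then $|\partial_i^{m-1}G|\le C$ on $\Omega_{L+2}$.*

(iii) *Let $\mathbf a,\mathbf b$ have order $m-1$, with $|G^{(\mathbf a)}|\le C$ on $\Omega_{L+2}$. Suppose $\mathbf a+\mathbf e_i$, $\mathbf b+\mathbf e_j$, $\mathbf a+\mathbf e_j$, and $\mathbf b+\mathbf e_i$ are constrained and the product of their four signs is $-1$. Then*

$$\int_{\Omega_{L+1}}\mu_{\mathbf a+\mathbf e_i}\,\mu_{\mathbf b+\mathbf e_j}\le C.$$

**Proof.** (i) Integrate $\mu_{\mathbf s}$ against a smooth nonnegative function that equals one on $\Omega_{L+2}$ and is supported in $\Omega_{L+3}$. Move the derivatives onto that function and use $|G|\le C_0$.

(ii) One of the functions $\pm\partial_i^{m-1}G+C_0x_i$ is nondecreasing in $x_i$. Its value at $\mathbf x$ lies between its averages over $\mathbf x-t\mathbf e_i$ and over $\mathbf x+t\mathbf e_i$, where $t$ has a fixed smooth density compactly supported in $(0,1)$. Both averages are bounded, by $m-1$ integrations by parts.

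(iii) Write $F=G^{(\mathbf a)}$ and $H=G^{(\mathbf b)}$. Let $\chi\ge0$ be smooth, equal to one on $\Omega_{L+1}$, and supported in $\Omega_{L+2}$. Integration by parts gives

$$\int\chi\,(\partial_iF\,\partial_jH-\partial_jF\,\partial_iH)=\int F\,(\partial_j\chi\,\partial_iH-\partial_i\chi\,\partial_jH).$$

The right side is bounded, by (i) and the bound on $F$. The sign condition shows that $\partial_iF\,\partial_jH-\partial_jF\,\partial_iH$ equals, up to an overall sign,

$$(\mu_{\mathbf a+\mathbf e_i}-2C_0)(\mu_{\mathbf b+\mathbf e_j}-2C_0)+(\mu_{\mathbf a+\mathbf e_j}-2C_0)(\mu_{\mathbf b+\mathbf e_i}-2C_0).$$

The terms linear in the $\mu$'s have bounded integrals, by (i). Hence

$$\int\chi\,(\mu_{\mathbf a+\mathbf e_i}\mu_{\mathbf b+\mathbf e_j}+\mu_{\mathbf a+\mathbf e_j}\mu_{\mathbf b+\mathbf e_i})\le C,$$

and both products are nonnegative. ∎

### S2. Bounds for a block of coefficients

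Fix a box and a block. Put $h_j=2^{-k_j}$ for $j\in U$, and $h_j=1$ otherwise. Each $\Psi$ in the block is supported in a box $Q\subset\Omega_{L+1}$ with sides $Lh_j$, and these boxes have bounded overlap. Sums over $\Psi$ run over the block.

Let $\mathbf s$ be supported in $U$, with $|\mathbf s|\le m$. By the vanishing moments, $\Psi$ is the $\mathbf s$th derivative of a function supported in $Q$ and bounded by $CM^{1/2}\mathbf h^{\mathbf s}$. Therefore

$$|c_\Psi|\le CM^{-1/2}\,\mathbf h^{\mathbf s}\operatorname{ave}_Q|G^{(\mathbf s)}|.\tag{S.2}$$

In particular, all coefficients vanish if $U$ is not admissible. If $\mathbf s$ is constrained and of order $m$, Lemma S1(i) gives

$$\sum_\Psi|c_\Psi|\le CM^{1/2}\mathbf h^{\mathbf s}.\tag{S.3}$$

For such an $\mathbf s$, and for $\mathbf t$ supported in $U$ with $|\mathbf t|\le m$, we also have

$$\sum_\Psi c_\Psi^2\le C\,\mathbf h^{\mathbf s+\mathbf t}\tag{S.4}$$

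in each of two cases.

*Case (a): $|G^{(\mathbf t)}|\le C$ on $\Omega_{L+1}$.* Multiply (S.3) by the bound (S.2) for $\mathbf t$.

*Case (b): $\mathbf s=\mathbf a+\mathbf e_i$ and $\mathbf t=\mathbf b+\mathbf e_j$ satisfy the sign condition of Lemma S1(iii), and either $\mathbf a=(m-1)\mathbf e_i$ or $|G^{(\mathbf a)}|\le C$ everywhere.* Let a bar denote the moving average over $\mathbf x+\prod_j[-Lh_j,Lh_j]$. Then $\bar G$ satisfies (S.1) on $\Omega_{L+3}$, with associated functions $\bar\mu_{\mathbf s}$. Also $\bar G^{(\mathbf a)}$ is bounded on $\Omega_{L+2}$, by Lemma S1(ii) or by hypothesis. For $\mathbf x\in Q$ we have $\operatorname{ave}_Q\mu_{\mathbf s}\le2^r\bar\mu_{\mathbf s}(\mathbf x)$. Apply (S.2) once with $\mathbf s$ and once with $\mathbf t$, and then apply Lemma S1(iii) to $\bar G$:

$$\sum_\Psi c_\Psi^2\le C\,\mathbf h^{\mathbf s+\mathbf t}\int_{\Omega_{L+1}}\bar\mu_{\mathbf s}\bar\mu_{\mathbf t}\le C\,\mathbf h^{\mathbf s+\mathbf t}.$$

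**Lemma S2.** *Under Assumption* A2*, every block with $U$ admissible satisfies*

$$N^{1/2}\sum_\Psi|c_\Psi|\le C(MB)^{1/2},\qquad N\sum_\Psi c_\Psi^2\le CB2^z,\qquad B2^z\le(NB)^{1/2}\le N.\tag{S.5}$$

*Moreover $0\le z\le k$, and if $z>0$ then $|\mathbf y|:=\sum_jy_j\ge\tau(U)z$.*

**Proof.** The case of empty $U$ follows from $|G|\le C_0$. Otherwise take $i$ as in (2.5), and $\mathbf s=m\mathbf e_i$. The first inequality is (S.3), and the last pair follows from $z\le k$. If $z>0$, then $\mathbf y/z$ is feasible in (2.2), which gives the final assertion.

It remains to show that $\sum c_\Psi^2\le C2^{-2mk+z}$. If $\zeta_{m\mathbf e_i}=0$, use case (a) with $\mathbf t=m\mathbf e_i$. Otherwise, case (a) with $\mathbf t=(m-1)\mathbf e_i$ and Lemma S1(ii) give the bound $C2^{-2mk+k}$. For a conflict $\mathbf t$ we have $\mathbf h^{\mathbf s+\mathbf t}=2^{-2mk+\mathbf t\cdot\mathbf y}$, so it suffices to prove (S.4) for a conflict minimizing $\mathbf t\cdot\mathbf y$.

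Partially order the vectors of order $m$ by their coordinates other than the $i$th. Since $y_i=0$ and $\mathbf y\ge0$, we may take $\mathbf t$ to be a minimal conflict in this order. If $\zeta_{\mathbf t}=0$, case (a) applies.

If not, $\mathbf t$ has normalized sign $-1$, and normalization ensures that $\sum_{j\ne i}t_j\ge2$. Choose $j\ne i$ with $t_j\ge1$. Both $(m-1)\mathbf e_i+\mathbf e_j$ and $\mathbf t-\mathbf e_j+\mathbf e_i$ strictly precede $\mathbf t$. They therefore have normalized sign $+1$, as does $m\mathbf e_i$, and the product of the four normalized signs is $-1$. Normalization does not alter this product, because the sum of the four vectors has even coordinates. Case (b) now applies with $\mathbf a=(m-1)\mathbf e_i$ and $\mathbf b=\mathbf t-\mathbf e_j$. ∎

### S3. The upper bounds in Theorems 1 and 2

*Reduction to blocks.* For coefficients $d_\Psi$, the squared $H^\nu(\mathbb R^r)$ norm of $\sum d_\Psi\Psi$ is at most $C\sum4^{\nu k}d_\Psi^2$. This follows from the one-dimensional wavelet characterization of Sobolev spaces (Meyer (1992)), applied to each $\partial_j^\nu$, and from orthonormality in the other coordinates. On the support of $\chi_W$, the weight $w_j$ is comparable to the $j$th side of $W$. Hence, for either estimator,

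$$E\|\hat g-g\|_\nu^2\le\frac Cn\sum_W\sum_{\text{blocks}}4^{\nu k}D,\qquad D=N\sum_\Psi E(\hat c_\Psi-c_\Psi)^2.\tag{S.6}$$

Only admissible $U$ contribute.

*The risk in one block.* Put $Z=N^{1/2}(\tilde c_\Psi-c_\Psi)$. Then $EZ^2\le C$, so by (S.5) the linear smoother has

$$D\le C\min(M,B2^z).\tag{S.7}$$

If $M\le N$, then $Z$ is $n^{-1/2}$ times a sum of $n$ independent centered variables whose $q$th absolute moments are at most $q!\,C^qn^{(q-2)/2}$, $q\ge2$. Bernstein's inequality gives $P(|Z|>t)\le Ce^{-ct}$. Soft thresholding satisfies

$$N^{1/2}|\hat c_\Psi-c_\Psi|\le\min(N^{1/2}|c_\Psi|,2\lambda)+(|Z|-\lambda)_+.$$

It follows that $D\le2\sum_\Psi\min(Nc_\Psi^2,4\lambda^2)+CMe^{-c\lambda}$. For $\lambda_0$ large, the last term is at most $C\min(M,B)$. Bounding each minimum in turn by $4\lambda^2$, by $2\lambda N^{1/2}|c_\Psi|$, and by $Nc_\Psi^2$, we obtain from (S.5)

$$D\le C\lambda^2\min\{M,(MB)^{1/2},B2^z\}.\tag{S.8}$$

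If $M>N$, then $D\le CB2^z$, and $B2^z$ is the smallest of the three terms by (S.5). In that case (S.8) holds without the factor $\lambda^2$.

*The exponent.* Put $\theta(\beta)=(1-2\beta)_+$ for the thresholded estimator and $\theta(\beta)=1-\beta$ for the linear one. Taking weighted geometric means, the minima in (S.7) and (S.8) are at most

$$M^\beta B^{1-\beta}2^{\theta(\beta)z},\qquad0\le\beta\le1.\tag{S.9}$$

Let $\beta$ be $\alpha$ or $\alpha_L$, respectively, so that $0<\beta<1$. With $p=|U|$ we have $M=2^{pk-|\mathbf y|}$. Thus $4^{\nu k}$ times (S.9) equals $N^{1-\beta}2^{-\Delta}$, where

$$\Delta=\beta|\mathbf y|+\gamma k-\theta(\beta)z,\qquad\gamma=2(m-\nu)-\beta(2m+p).\tag{S.10}$$

For empty $U$, $\Delta=0$. Otherwise $\beta\le\alpha_0(U)$ says that $\gamma\ge0$. When $\tau(U)$ is finite, the inequalities $\beta\le\alpha_1(U)$ and $\beta\le\alpha_2(U)$ say, respectively, that

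$$\beta\tau(U)+\gamma\ge1-2\beta,\qquad\beta\tau(U)+\gamma\ge1-\beta.\tag{S.11}$$

If $z>0$, Lemma S2 gives $\beta|\mathbf y|+\gamma k\ge\{\beta\tau(U)+\gamma\}z$. Hence $\Delta\ge0$ in every block.

*Summation.* Each box has $O((\log n)^r)$ blocks with $k\le2\log_2n$, and $\lambda\le C\log n$ when $M\le N$. The remaining blocks are estimated by zero and have $4^{\nu k}D\le CN2^{-k}$, so together they contribute $O(1/n)$ to (S.6). Finally,

$$\frac1n\sum_WN^{1-\beta}=n^{-\beta}\sum_W\operatorname{vol}(W)^{1-\beta}\le Cn^{-\beta},\tag{S.12}$$

since the last sum is a product of geometric series. This proves the upper bounds with their logarithmic factors.

*Removing the logarithms.* Suppose the relevant inequality in (S.11) is strict for every $U$ with $\tau(U)$ finite. Let $\rho=\min(M/B,B/M)$. Using (S.9) at the better of $\beta\pm\delta$ multiplies our bound by at most $\rho^\delta2^{2\delta z}$. Also $\lambda^2\le C\rho^{-\delta/2}$.

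If $\theta$ vanishes near $\beta$, the factor $2^{2\delta z}$ is absent and $\Delta\ge\beta|\mathbf y|$. Otherwise strictness gives $\Delta\ge c(|\mathbf y|+z)$. In both cases, for a small fixed $\delta>0$,

$$4^{\nu k}D\le CN^{1-\beta}\rho^{\delta/2}2^{-c|\mathbf y|}.$$

For fixed $U$ and $\mathbf y$, the ratio $M/B=2^{(2m+p)k-|\mathbf y|}/N$ is geometric in $k$, so $\sum_k\rho^{\delta/2}\le C$. The sum over $\mathbf y$ converges, and (S.12) completes the proof. ∎

### S4. The lower bounds in Theorems 1 and 2

Both risks are nonincreasing in $n$, so we may take $n$ large. Fix a nonempty admissible $U$ with $p$ elements. The functions below depend only on the coordinates in $U$, and therefore satisfy every equality. For $i\in U$, the loss is at least a constant times the squared $L^2$ error of $\partial_i^\nu\check g$ on $\{1/4\le x_i\le3/4\}$. Write $\|\cdot\|$ for the $L^2$ norm on this region, in which all our cells are placed.

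We use Assouad's lemma in the following form (Tsybakov (2009), Theorem 2.12). Suppose $\mathcal G$ contains $g_*+\sum_Q\pm b_Q$ for every choice of signs, where the $b_Q$ are supported in disjoint cells and $n\|b_Q\|^2\le C$. Then $R_n\ge c\sum_Q\|\partial_i^\nu b_Q\|^2$.

*Smooth alternatives.* Take of order $h^{-p}$ bumps of width $h$ and height $ch^m$, with $h=n^{-1/(2m+p)}$. For $c$ small, all derivatives up to order $m$ of their signed sums are below $\kappa$ in absolute value. Hence $R_n^L\ge R_n\ge ch^{2(m-\nu)}=cn^{-\alpha_0(U)}$.

*Alternatives along a kink.* Suppose $\tau=\tau(U)=\tau_i(U)$ is finite. Normalize at $i$, and let $\boldsymbol\eta\in[0,1]^U$ solve (2.2). For small $h$, put

$$\ell(\mathbf x)=\sum_{j\in U}h^{\eta_j}x_j.$$

Let $\varphi\ge0$ be smooth and compactly supported, with $\varphi\ge1$ on $[-2r,2r]$. For $t\in h\mathbb Z\cap[0,r]$, let $\Phi_t$ vanish near $-\infty$ and have $m$th derivative $h^{-1}\varphi\{(\cdot-t)/h\}$. Set $K_t=\Phi_t\circ\ell$. Its derivatives of order below $m$ are bounded on $\mathcal J$, uniformly in $t$ and $h$. For $\mathbf s$ of order $m$ supported in $U$,

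$$0\le K_t^{(\mathbf s)}\le Ch^{\mathbf s\cdot\boldsymbol\eta-1},\qquad K_t^{(\mathbf s)}\ge h^{\mathbf s\cdot\boldsymbol\eta-1}\ \text{ on }\ S_t=\{|\ell-t|\le2rh\}.$$

Take a grid of disjoint cells $Q$ with sides $h^{1-\eta_j}$, $j\in U$, and full length in the other coordinates. Their number $M$ is of order $h^{-(p-\tau)}$. Since $\ell$ varies by $ph$ over a cell, each cell lies in at least one of the $O(1/h)$ slabs $S_t$. Rescaling a fixed smooth bump gives functions $b_Q$, supported in $Q$, with

$$|b_Q^{(\mathbf s)}|\le h^{m-1-|\mathbf s|+\mathbf s\cdot\boldsymbol\eta}\ \ (|\mathbf s|\le m),\qquad\|b_Q\|^2\asymp\frac{h^{2m-2}}M,\qquad\|\partial_i^\nu b_Q\|^2\asymp\frac{h^{2m-2-2\nu}}M.$$

For a small constant $c_0$, every function

$$c_0\Big(K_t+\sum_{Q\subset S_t}\pm b_Q\Big)\tag{S.13}$$

belongs to $\mathcal G$, for the following reasons.

- Derivatives not supported in $U$ vanish.
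- Derivatives of order below $m$ are bounded by $Cc_0\le\kappa$.
- Derivatives that are conflicts are bounded by $Cc_0\le\kappa$, because $\mathbf s\cdot\boldsymbol\eta\ge1$.
- Every other derivative of order $m$ has only a lower bound, and is nonnegative.

Some slab contains at least $chM$ cells. Taking $h=n^{-1/(2m-2+p-\tau)}$ makes $n\|b_Q\|^2\le C$. Assouad's lemma then gives $R_n\ge ch^{2(m-\nu)-1}=cn^{-\alpha_1(U)}$, which completes the proof of Theorem 1.

*Linear smoothers.* We average over the slabs, following the quadratic hull idea of Donoho, Liu, and MacGibbon (1990). Condition on the design. The estimate of $\partial_i^\nu g$ is a fixed function plus $\mathcal A\mathbf Y$, where $\mathcal A$ is a linear map from $\mathbb R^n$ to $L^2$. Let $\mathbf b_Q$ be the vector of values of $b_Q$ at the design points. Averaging over the signs and over $t$ in (S.13), the conditional risk is at least a constant times

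$$h\sum_Q\|\mathcal A\mathbf b_Q-\partial_i^\nu b_Q\|^2+\|\mathcal A\|_{\mathrm{HS}}^2.$$

Let $a=\|\partial_i^\nu b_Q\|$, which is the same for all cells, and put $\mathbf v_Q=\mathcal A^*(\partial_i^\nu b_Q/a)$. The functions $\partial_i^\nu b_Q/a$ are orthonormal. With $|\cdot|_2$ the Euclidean norm, the last display is therefore at least

$$\sum_Q\big\{h(\mathbf v_Q\cdot\mathbf b_Q-a)^2+|\mathbf v_Q|_2^2\big\}\ge\frac{a^2}4\sum_Q\min\big(h,|\mathbf b_Q|_2^{-2}\big).$$

The inequality follows by considering whether $\mathbf v_Q\cdot\mathbf b_Q$ exceeds $a/2$.

Take $h=n^{-1/(2m-1+p-\tau)}$. Then $E|\mathbf b_Q|_2^2\le Cn\|b_Q\|^2\le C/h$, so by Markov's inequality each minimum has expectation at least $ch$. Thus $R_n^L\ge cMa^2h\ge cn^{-\alpha_2(U)}$, which completes the proof of Theorem 2. ∎

### S5. Proof of Theorem 3

Adding the constraints $\partial_j^2g\ge-1$ for all $j$, or $\partial_j^2g\le1$ for all $j$, gives two subclasses that satisfy Assumption A2. We call them the completions. The number $\alpha$ is the smaller of their exponents, so the lower bound follows from Theorem 1.

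For the upper bound, relabel the coordinates of a block so that $U=\{1,\ldots,p\}$ and $k_1\ge\cdots\ge k_p$, and put $k_j=0$ for $j>p$. Use the estimator (2.3)–(2.4) with $B$ redefined as

$$B=N4^{-k_1-k_2}=N2^{-4k_3-2d},\qquad d=k_1+k_2-2k_3.$$

Suppose first that $p\ge3$. Write $\zeta_{jj'}$ for the sign of $\mathbf e_j+\mathbf e_{j'}$, and put $\omega_{jj'}=\zeta_{1j}\zeta_{1j'}\zeta_{jj'}$ for distinct $j,j'\ge2$. In the completion whose pure derivatives have sign $\omega_{23}$, the conflicts at $1$ are the pairs with $\omega_{jj'}\ne\omega_{23}$.

For distinct $j,j'\ge3$ we have $\zeta_{12}\zeta_{jj'}\zeta_{1j'}\zeta_{2j}=\omega_{2j}\omega_{jj'}$. If this is $-1$, case (b) of (S.4) applies with $\mathbf a=\mathbf e_1$ and $\mathbf b=\mathbf e_j$, differentiating in $x_2$ and $x_{j'}$. By symmetry in $j$ and $j'$,

$$\sum_\Psi c_\Psi^2\le Ch_1h_2h_jh_{j'}\quad\text{unless}\quad\omega_{2j}=\omega_{2j'}=\omega_{jj'}.\tag{S.14}$$

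If $\{2,j'\}$ is a conflict, then $j'\ge4$ and the bound in (S.14) holds for the pair $\{3,j'\}$. If $\{j,j'\}$ is a conflict with $j,j'\ge3$, then either the bound holds for that pair or $\{2,j'\}$ is also a conflict. Put $y_1=y_2=0$ and $y_j=k_3-k_j$ for $3\le j\le p$. In all cases,

$$\sum_\Psi c_\Psi^2\le C2^{-4k_3-d+y_j+y_{j'}}\quad\text{for every conflict }\{j,j'\}.$$

Since the slopes are bounded, case (a) also gives $\sum c_\Psi^2\le Ch_1^2h_2\le C2^{-3k_3-d}$.

Let $z'$ be the minimum of $k_3$ and the numbers $y_j+y_{j'}$ over the conflicts, and put $z=z'+d$. Then $|\mathbf y|\ge\tau(U)z'$, with $\tau(U)$ computed in the chosen completion. The bounds just obtained, together with (S.3) for $\mathbf s=\mathbf e_1+\mathbf e_2$, show that (S.5) holds with the new $B$ and $z$.

If $p\le2$, take $\mathbf y=0$, $z'=0$, and $z=d$. Then (S.5) follows from (S.2), (S.3), and the bounds on $G$ and its slopes.

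The proof of (S.8) used only (S.5) and $z\ge0$, so (S.8) remains valid. As $M=2^{pk_3+d-|\mathbf y|}$, the expression (S.9) at $\beta=\alpha$ equals

$$N^{1-\alpha}\,2^{-\Delta'}\,2^{-d\{2-3\alpha-(1-2\alpha)_+\}},$$

where $\Delta'$ is (S.10) with $k_3$ and $z'$ in place of $k$ and $z$. We have $\Delta'\ge0$ as before, because $\alpha$ is at most the exponent of either completion. The expression in braces is nonnegative because $\alpha\le2/3$. Finally $B2^z\le N2^{-k_1}$, and $\lambda\le C\log n$ when $M\le N$, so the summation in Section S3 applies unchanged. ∎
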